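# Transient Accuracy of Quantized Average Consensus via Randomized Mass Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the randomized protocol of Rikos and Hadjicostis in which integer masses move over a digraph and merge until one of them holds the exact average. We ask how accurate the masses are before this happens. We compare their mass-weighted mean square error after $k$ steps with the running mean of the squared errors of linear consensus, run with the transmission probabilities as weights. If the weights are vertex-transitive, and not necessarily symmetric, the former is at most an absolute constant times the latter, for all initial values. A matching lower bound, with a constant proportional to the smallest positive weight, holds as long as two randomly chosen initial masses have merged with probability at most one half. For doubly stochastic weights, the upper bound holds in the maximum norm with an extra factor of order $\log k$, which cannot be removed. For arbitrary weights the loss can be of order $k$, but every state variable still obeys a Hoeffding-type bound in terms of its denominator and the convergence parameters of ratio consensus.

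## I. INTRODUCTION

Networks of sensors or mobile agents often need the average of locally held values, and must obtain it over directed links that carry only integers. Rikos and Hadjicostis [1] solved this problem by *mass summation*. Each node starts with a pair consisting of its value and a unit weight. The pairs travel through the network and are added when they meet, until their ratio is the exact average.

The guarantees in [1] concern the end of this process, which comes late. With doubly stochastic transmission probabilities, the randomized protocol needs at least order $n$ steps on every network of $n$ nodes. In discussing their simulations, the authors of [1] observe that one of their deterministic algorithms lets the nodes agree early on a value near the average. They point out that this may help when coordination cannot wait, and that max-voting would give the randomized protocol an early common value as well.

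This raises a question that, to our knowledge, has not been studied: *how close to the average is a mass that is only partly summed?* A mass collects values in a strongly dependent way, and the values may be placed adversarially, so its size alone does not give the answer.

In this paper we study this question for the randomized protocol. Let $M_k$ be the mass-weighted mean square error at step $k$. Let $L_k$ be the mean of the first $k$ squared errors of linear consensus with the same weights.

1. For vertex-transitive weights and any initial values, $M_k\le CL_k$. Moreover, $M_k\ge c\beta L_k$ as long as two randomly chosen initial masses have merged with probability at most $1/2$. Here $c$ and $C$ are absolute constants and $\beta$ is the smallest positive weight (Propositions 1 and 2).
2. For doubly stochastic weights, the upper bound holds with an extra factor of at most $1+\log k$, provided the linear errors are measured in the maximum norm. This order is attained (Proposition 1 and Example 1).
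3. For arbitrary weights, with ratio consensus as the benchmark, the factor can be of order $k$ (Example 2). Still, with high probability every state with denominator $z$ has error $O(z^{-1/2})$, up to a logarithm and explicit parameters of ratio consensus (Proposition 3).

Section II discusses earlier work, Section III fixes notation, and Section IV states the problem. Sections V and VI prove the upper and lower bounds, and Section VII treats arbitrary weights. Section VIII compares mass summation with linear consensus, and Section IX lists open questions.

## II. LITERATURE REVIEW

We group the related work according to whether it concerns averaging protocols or coalescing random walks.

In [2] the authors develop deterministic mass summation with transmission stopping, and in [3] they allow masses to split. In [4] coalescing tokens are used to compute functions in sensor networks. These works analyze the completion of the computation. For linear iterations, including push-sum or ratio consensus [5], the transient is well understood, and the sum of squared errors is a standard performance index [6]. In [7] the authors bound the mean square drift of the average in randomized iterations that do not preserve it. Mass summation has no such drift.

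The masses of [1] perform coalescing random walks. Their density on lattices was found in [8], and their coalescence time is bounded in [9]–[11]. The closest result is due to Hermon, Li, Yao and Zhang [12]. They determine the expected number of particles up to constants for transitive continuous-time chains with symmetric rates, and asymptotically under transience conditions. The error $M_k$ is a quadratic form in the initial values, and the number of particles gives its trace, or equivalently the error for independent identically distributed values. We determine the order of the whole form, without assuming symmetry.

For a different random partition, the trees of a random spanning forest, averaging over blocks acts in expectation as a resolvent of the Laplacian [13]. Formula (9) below is an analogue, up to constants, for coalescing walks.

Several of our tools have precedents. Size-biased clusters are used in [8], [12], [14]. Our set-valued chain is a Doob transform of the kind used in [15], [16]. Lemma 5 packs balls in a Hilbert space embedding, in the spirit of [17]. Proposition 3 uses the standard comparison with a branching random walk, and parallels the Chernoff bound for a single walk in [18]. The proofs below are self-contained.

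## III. NOTATION AND MATHEMATICAL BACKGROUND

The network is a strongly connected digraph with nodes $1,\dots,n$, where $n\ge2$. Node $j$ transmits to node $l$ with probability $b_{lj}$, which is positive exactly when $l=j$ or $l$ is an out-neighbor of $j$. The matrix $B=[b_{lj}]$ is column stochastic, and $\beta$ is its smallest positive entry. A *walker* is a Markov chain that moves from $j$ to $l$ with probability $b_{lj}$.

We call $B$ *transitive* if the permutations $\phi$ satisfying $b_{\phi(l)\phi(j)}=b_{lj}$ for all $l,j$ act transitively on the nodes. Such a matrix is doubly stochastic. On a vertex-transitive digraph of out-degree $\mathcal D^+$, the choice $b_{lj}=1/(1+\mathcal D^+)$ of [1] is transitive.

The entries of $x=(x_1,\dots,x_n)$ may be real numbers or Euclidean vectors, and $(Bx)_l=\sum_jb_{lj}x_j$. For a nonempty set $A$ of nodes we write
$$
\bar x(A)=\frac1{|A|}\sum_{j\in A}x_j,\qquad \|x\|^2=\frac1n\sum_j|x_j|^2,\qquad \|x\|_\infty=\max_j|x_j|.
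$$
A doubly stochastic matrix increases neither norm. The unit vectors of $\mathbb R^n$ are $e_j$, the all-ones vector is $\mathbf 1$, and logarithms are natural.

For doubly stochastic $B$ and $k\ge1$, define
$$
G_k^+=\sum_{t=0}^{k-1}\max_l\sum_j(B^t)_{lj}^2,\qquad
G_k^-=\min_j\sum_{t=0}^{k-1}\sum_l(B^t)_{lj}^2,\qquad
\Theta_k=\max_{1\le m\le k}\frac{G_m^+}{G_m^-}.
$$
Since $G_m^+\le m$ and $G_m^-\ge1$, we have $1\le\Theta_k\le k$. If $B$ is transitive, all rows and columns of $B^t$ have the same squared Euclidean norm $g_t$, which is non-increasing in $t$. In that case $\Theta_k=1$, and we write $G_k$ for $G_k^\pm$.

**Lemma 1.** *Let $\xi_j$ be independent Bernoulli variables with means $p_j$ and variances $s_j$. Put $Z=\sum_j\xi_j$, $a=\sum_jp_j$ and $s=\sum_js_j$, and assume $a\ge1$. Let $U=\sum_jc_j\xi_j$ have mean zero and variance $v$. Then*
$$
\frac v{2a}\le \mathbb E\Big[\frac{U^2}Z;\,Z>0\Big]\le\frac{35v}a,
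\qquad
\mathbb E\Big[Z\log\frac Za\Big]\ge\frac s{6a}.
$$

*Proof.* Independence gives $\mathbb E[U^2Z]=av+\sum_jc_j^2s_j(1-2p_j)\le2av$. Since $U=0$ when $Z=0$, the Cauchy–Schwarz inequality gives $v^2\le\mathbb E[U^2/Z;Z>0]\,\mathbb E[U^2Z]$. This proves the first bound.

For $Z\ge1$ we have $1/Z\le2/(Z+1)=2\int_0^1(1-u)^Zdu$. Also,
$$
\mathbb E(1-u)^{\xi_j}\le e^{-up_j},\quad
\mathbb E[(\xi_j-p_j)(1-u)^{\xi_j}]=-us_j,\quad
\mathbb E[(\xi_j-p_j)^2(1-u)^{\xi_j}]\le s_j.
$$
Expand the square of $U=\sum_jc_j(\xi_j-p_j)$ and use $(\sum_j|c_j|s_j)^2\le vs\le va$. This gives
$$
\mathbb E[U^2(1-u)^Z]\le v\,e^{-au}(e+e^2au^2).
$$
Integration yields the second bound, because $2(e+2e^2)<35$.

Finally, Taylor's theorem gives $Z\log(Z/a)-Z+a\ge(Z-a)^2/(2(Z+a))$. We have $\mathbb E[(Z-a)^2(Z+a)]\le2as+s\le3as$, so Cauchy–Schwarz gives $\mathbb E[(Z-a)^2/(Z+a)]\ge s/(3a)$. ∎

## IV. PROBLEM FORMULATION

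Node $j$ has an initial value $y_j[0]\in\mathbb Z$, and $q$ is the average of these values. Algorithm 1 of [1] can be written as follows.

**Initialization.** Node $j$ sets its mass $(y_j,z_j)$ and its state $(y_j^s,z_j^s)$ to $(y_j[0],1)$.

**Step 1. Transmitting.** At step $k$, node $j$ sends its mass, possibly zero, to a node $F_k(j)$. All choices are independent, and $\mathbb P(F_k(j)=l)=b_{lj}$.

**Step 2. Receiving.** The new mass $(y_l[k+1],z_l[k+1])$ is the sum of the masses sent to $l$.

**Step 3. Processing.** If $z_l[k+1]\ge z_l^s[k]$, node $l$ copies its mass to its state. Its estimate is $q_l^s=y_l^s/z_l^s$.

We call the $n$ initial masses *units*. The mass at node $l$ at step $k$ consists of the units that started in
$$
S_l[k]=(F_{k-1}\circ\dots\circ F_0)^{-1}(\{l\}).
$$
Define
$$
M_k(x)=\mathbb E\sum_{l:\,z_l[k]>0}\frac{z_l[k]}n\,\big|\bar x(S_l[k])\big|^2 .
$$
For $x=y[0]-q\mathbf 1$ we have $\bar x(S_l[k])=y_l[k]/z_l[k]-q$, so $M_k(x)$ is the mass-weighted mean square error. By convexity, merging cannot increase the sum. Hence $M_k(x)$ is non-increasing in $k$ and at most $\|x\|^2$.

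The error of linear consensus at step $t$ is $B^tx$. Our aim is to compare $M_k(x)$ with
$$
L_k(x)=\frac1k\sum_{t=0}^{k-1}\|B^tx\|^2
\qquad\text{and}\qquad
L_k^\infty(x)=\frac1k\sum_{t=0}^{k-1}\|B^tx\|_\infty^2 .
$$

**Remark 1.** Give the units distinct labels in uniformly random order, and let each mass keep its largest label. At step $k$, the mass with the largest label has mean square error exactly $M_k(x)$. Max-voting on the labels turns its ratio into a common provisional value.

## V. UPPER BOUNDS FOR DOUBLY STOCHASTIC WEIGHTS

Throughout this section $B$ is doubly stochastic. We express the error as the variance of a martingale, and charge its increments to the growth of the logarithm of the size of a mass.

### A. Tracing a Mass Backward in Time

Let $F$ be distributed as $F_0$. The set $F^{-1}(A)$ contains each node $j$ independently with probability $p_j(A)=\sum_{l\in A}b_{lj}$, and $\sum_jp_j(A)=|A|$. We may therefore define a Markov chain $(A_k)$ on nonempty sets. The set $A_0$ consists of one uniformly chosen node, and
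$$
\mathbb P(A_{k+1}=A'\mid A_k=A)=\frac{|A'|}{|A|}\,\mathbb P\big(F^{-1}(A)=A'\big).
$$
The size ratios telescope along a trajectory, and the maps $F_i$ are independent and identically distributed. Thus $A_k$ has the law of the set of origins of the mass that contains a uniformly chosen unit at step $k$. In particular,
$$
M_k(x)=\mathbb E|\bar x(A_k)|^2 .
$$
Put
$$
a_k=|A_k|,\qquad w_{kj}=\frac{p_j(A_k)(1-p_j(A_k))}{a_k^2},\qquad \lambda_k=\sum_jw_{kj}\le1 .
$$
Let $h_k=\mathbb E\log a_k$ and $\rho_k=\mathbb E[1/a_k]$, so that $n\rho_k$ is the expected number of nonzero masses. Let $\mathbb E_k$ denote expectation given $A_0,\dots,A_k$.

**Lemma 2.** *For any $u=(u_1,\dots,u_n)$, put $r=\overline{Bu}(A_k)$. Then $\mathbb E_k\bar u(A_{k+1})=r$, and*
$$
\frac12\sum_jw_{kj}|u_j-r|^2\le\mathbb E_k|\bar u(A_{k+1})-r|^2\le35\sum_jw_{kj}|u_j-r|^2. \tag{1}
$$
*Furthermore,*
$$
\mathbb E_ka_{k+1}=a_k(1+\lambda_k),\qquad \mathbb E\lambda_k\le6(h_{k+1}-h_k). \tag{2}
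$$

*Proof.* Working one coordinate at a time, we may take $u$ real. Fix $A_k$, let $\xi_j$ indicate that $j\in F^{-1}(A_k)$, and use the notation of Lemma 1, so that $a=a_k$ and $s=a_k^2\lambda_k$.

The transition law weights each outcome by $Z/a$. The conditional mean of $\bar u(A_{k+1})$ is therefore $\sum_jp_ju_j/a=r$. With $c_j=u_j-r$, the conditional variance is $a^{-1}\mathbb E[U^2/Z;Z>0]$. Similarly, $\mathbb E_ka_{k+1}=\mathbb E[Z^2]/a$ and $\mathbb E_k\log(a_{k+1}/a_k)=a^{-1}\mathbb E[Z\log(Z/a)]$. Lemma 1 gives the claims. ∎

For fixed $t$, Lemma 2 shows that
$$
r_i=\overline{B^{t-i}x}(A_i),\qquad 0\le i\le t, \tag{3}
$$
is a martingale, with $\mathbb E|r_i|^2=M_i(B^{t-i}x)$.

If $B$ is transitive and $\chi$ is a function of $\lambda_0,\dots,\lambda_i$, then for every $j$,
$$
\mathbb E[\chi w_{ij}]=\mathbb E\Big[\chi\lambda_i\frac{1\{j\in A_i\}}{a_i}\Big]=\frac{\mathbb E[\chi\lambda_i]}n. \tag{4}
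$$
Indeed, the first two expressions do not depend on $j$, by symmetry, and each sums over $j$ to $\mathbb E[\chi\lambda_i]$.

### B. Error Analysis

**Lemma 3.** *For $m\ge1$,*
$$
M_{3m}(x)\le\big(1+840(h_{3m}-h_m)\big)L_m^\infty(x).
$$
*If $B$ is transitive, $L_m^\infty$ may be replaced by $L_m$.*

*Proof.* In (3), put $u=B^{t-1-i}x$. By (1),
$$
\mathbb E|r_{i+1}-r_i|^2\le70\,\mathbb E\Big[\sum_jw_{ij}|u_j|^2+\lambda_i|r_i|^2\Big]\le140\,\|u\|_\infty^2\,\mathbb E\lambda_i .
$$
If $B$ is transitive, use (4) and $|r_i|^2\le a_i^{-1}\sum_{j\in A_i}|(Bu)_j|^2$. The middle expression is then at most $70(\|u\|^2+\|Bu\|^2)\mathbb E\lambda_i\le140\|u\|^2\mathbb E\lambda_i$.

Let $\|\cdot\|_*$ be the norm that applies. For $2m<t\le3m$, orthogonality of martingale increments gives
$$
M_{3m}(x)\le M_t(x)\le\|B^mx\|_*^2+140\sum_{d=0}^{m-1}\|B^dx\|_*^2\,\mathbb E\lambda_{t-1-d}.
$$
Average this over the $m$ values of $t$. For fixed $d$, the indices $t-1-d$ are distinct and lie in $[m,3m)$. By (2), the corresponding terms $\mathbb E\lambda_{t-1-d}$ sum to at most $6(h_{3m}-h_m)$. Finally, $\|B^mx\|_*\le\|B^dx\|_*$ for $d<m$. ∎

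**Lemma 4.** *For $k\ge0$ and $m\ge1$, we have $\mathbb Ea_k\le(k+m)/G_m^-$. In particular, $\mathbb Ea_k\le k+1$.*

*Proof.* Two units move as independent walkers until they meet. Fix $j$, and count the steps $t<k+m$ at which independent walkers started at $j$ and $j'$ coincide. Since the rows of $B^t$ sum to one, the expected counts sum over $j'$ to $k+m$.

If the walkers meet by step $k$, the conditional expected count is at least $G_m^-$, by the strong Markov property. Hence the probabilities of meeting by step $k$ sum over $j'$ to at most $(k+m)/G_m^-$. Now average over $j$. ∎

It remains to bound $h_{3m}-h_m$. We do this with Lemma 3 itself, applied to vector-valued initial values.

**Proposition 1.** *If $B$ is doubly stochastic, then for every $x$ and $k\ge1$,*
$$
M_k(x)\le10^5(1+\log\Theta_k)\,L_k^\infty(x)\le10^5(1+\log k)\,L_k^\infty(x).
$$
*If $B$ is transitive, then $M_k(x)\le10^5L_k(x)$.*

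*Proof.* For $k\le2$, use $M_k(x)\le\|x\|^2\le2L_k(x)$. Let $k\ge3$, and put $\Theta=\Theta_k$ and $\kappa_m=m\rho_m/G_m^-$. Jensen's inequality and Lemma 4 give
$$
h_{3m}-h_m\le\log\mathbb Ea_{3m}+\log\rho_m\le\log(4\kappa_m). \tag{5}
$$
For the initial values $x'_j=e_j$ we have $|\bar x'(A)|^2=1/|A|$. Hence $M_{3m}(x')=\rho_{3m}$, while $L_m^\infty(x')=G_m^+/m$. Lemma 3, (5) and $G_{3m}^-\ge G_m^-$ give
$$
\kappa_{3m}\le3\Theta\big(1+840\log(4\kappa_m)\big)\qquad(m\le k).
$$
If $\kappa_m\le30000\,\Theta^2$, then
$$
1+840\log(4\kappa_m)\le10^4(1+\log\Theta)\le10^4\,\Theta, \tag{6}
$$
and so $\kappa_{3m}\le30000\,\Theta^2$. Since $\kappa_1\le1$, induction shows that (6) holds whenever $m\le k$ is a power of three.

Choose such an $m$ with $3m\le k<9m$. Then $M_k\le M_{3m}$, $L_m^\infty\le9L_k^\infty$ and $L_m\le9L_k$. Lemma 3, (5) and (6) prove both claims. ∎

The next example shows that the logarithm is needed.

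**Example 1.** Let $p$ be a large integer. Arrange $2p$ layers in a cycle, each with $2\cdot64^{2p}$ nodes, and divide layer $i$ into groups of size $64^{2p-i}$. Put $\eta=n^{-4}$. With probability $1-\eta$, a node transmits to a uniformly chosen node of its own group. Otherwise it transmits to a uniformly chosen node of the next layer. This $B$ is doubly stochastic.

Assign the value $+1$ to the nodes of half of the groups in each layer, and $-1$ to the rest. Then $Bx=(1-\eta)x$. For $k=p/(2\eta)$ we obtain $L_k^\infty(x)\le2/p$, and $\log k$ is of order $p$. We show that $M_k(x)\ge1/500$.

Follow a unit that starts in a layer $i\le p$, in a group of size $s$. With probability $1-o(1)$, no unit changes layer during the first $n^2$ steps and this group merges into one mass. With probability $1-o(1)$, the unit changes layer at most $p$ times by step $k$, since the number of changes is binomial with mean $p/2$.

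Let $T_0,T_1,\dots$ be its sojourn times in successive layers. They are independent and geometric with mean $1/\eta$. Condition on its trajectory, and compare the other units with independent walkers. By double stochasticity, a group of size $s'$ contains on average at most $s'$ of these walkers, and on average at most $\eta s'$ enter it per step. The expected number of units from other groups absorbed during sojourns $0,\dots,p$ is therefore at most
$$
\eta T_0s+\sum_{d=1}^p64^{-d}s(1+\eta T_d).
$$
The event $\eta T_0\le1/64$ has probability at least $1-e^{-1/64}$. Given this event, the displayed expression has mean less than $s/20$. So with conditional probability at least $4/5$, at most $s/4$ such units are absorbed.

When all these events occur, the ratio of the mass has absolute value at least $3/5$. Half of the units start in layers $i\le p$, so
$$
M_k(x)\ge\tfrac12\cdot\tfrac9{25}\cdot\tfrac45\,(1-e^{-1/64})-o(1)>\tfrac1{500}.\qquad\square
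$$

## VI. LOWER BOUND FOR TRANSITIVE WEIGHTS

Throughout this section $B$ is transitive. We first show that masses keep growing, and then that growth forces error.

### A. Decay of the Coincidence Probability

**Lemma 5.** *Let $K\ge1$, and let $k\ge1$ and $N\ge800K^3k/\beta$ be integers. Then*
$$
\frac{G_N}N-\frac1n\le\frac{G_k}{Kk}.
$$

*Proof.* Suppose not, and define $R>0$ by $R^2=G_N-N/n$. Then $R^2>NG_k/(Kk)$.

Map node $j$ to $\Phi_j=(B^te_j)_{0\le t<N}\in\mathbb R^{nN}$, and let $d(j,l)=|\Phi_j-\Phi_l|$. By transitivity, closed balls of equal radius contain equally many nodes. We have $|\Phi_j|^2=G_N$, and the products $\langle\Phi_1,\Phi_j\rangle$ are nonnegative with sum $N$. We make three observations.

(i) The average of $d(1,j)^2$ over $j$ is $2R^2$, so some node lies outside the ball of radius $R$ around node $1$. Every node in that ball has $\langle\Phi_1,\Phi_j\rangle\ge G_N/2$. The ball therefore contains at most $2N/G_N<2Kk/G_k$ nodes.

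(ii) Let $X,X'$ be the positions after $i$ steps of independent walkers started at $j$. Then
$$
\tfrac12\mathbb E\,d(X,X')^2=\mathbb E|\Phi_X-\mathbb E\Phi_X|^2=G_N-\sum_{t=0}^{N-1}g_{t+i}\le G_i. \tag{7}
$$
Take $i=k$ and $r=2\sqrt{G_k}$. By Markov's inequality, $d(X,X')\le r$ with probability at least $1/2$. Let $\mu=B^ke_j$, and let $V$ be the number of nodes in a ball of radius $r$. Since $\mu_l\mu_{l'}\le(\mu_l^2+\mu_{l'}^2)/2$, the same probability is at most $Vg_k\le VG_k/k$. Thus $V\ge k/(2G_k)$.

(iii) Take $i=1$ in (7). The walker is at $j$, and at each out-neighbor $l$ of $j$, with probability at least $\beta$. Since $G_1=1$, this gives $d(j,l)\le\delta:=\sqrt{2/\beta}$.

Put $\Delta=2r+\delta$, and follow a directed path from node $1$ out of the ball in (i). By (iii), for each integer $0\le i<\lfloor R/\Delta\rfloor$ the path contains a node whose distance from node $1$ lies in $[i\Delta,i\Delta+\delta)$. The balls of radius $r$ around these nodes are disjoint and lie inside the ball in (i).

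By (i) and (ii), $\lfloor R/\Delta\rfloor<4K$, so $R<5K\Delta$. Since $\Delta\le(4+\sqrt2)\sqrt{G_k/\beta}$, we obtain $R^2<800K^2G_k/\beta$. This forces $N<800K^3k/\beta$, a contradiction. ∎

### B. Error Analysis

The probability that two independently and uniformly chosen units lie in the same mass at step $k$ is $n^{-2}\,\mathbb E\sum_lz_l[k]^2=\mathbb Ea_k/n$.

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. Let $B$ be transitive, and let $k\ge1$ satisfy $\mathbb E\sum_lz_l[k]^2\le n^2/2$. Then, for every $x$,*
$$
c\,\beta\,L_k(x)\le M_k(x)\le10^5L_k(x).
$$
*The condition on $k$ holds in particular if $k\le n/2-1$ or $k\le nG_k/4$.*

*Proof.* The upper bound is Proposition 1, and the last sentence follows from Lemma 4. For the lower bound, put $K=8\cdot10^5$ and $N=\lceil800K^3k/\beta\rceil$.

We first show that $\Lambda=\lambda_k+\dots+\lambda_{k+N-1}$ is not small. Apply Proposition 1 to $x'_j=e_j-\mathbf 1/n$, for which $M_N(x')=\rho_N-1/n$ and $L_N(x')=G_N/N-1/n$. With Lemma 5, this gives
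$$
\rho_{k+N}\le\rho_N\le\frac1n+\frac{G_k}{8k}.
$$
By hypothesis $\mathbb Ea_k\le n/2$, and by Lemma 4, $\mathbb Ea_k\le2k/G_k$. Hence $\rho_{k+N}\,\mathbb Ea_k\le3/4$.

By (2), the variable $W=e^{-\Lambda}a_{k+N}/a_k$ has mean at most one. Hölder's inequality gives
$$
\mathbb Ee^{-\Lambda/3}=\mathbb E\big[(W\,a_k\,a_{k+N}^{-1})^{1/3}\big]\le(3/4)^{1/3}<\tfrac{10}{11}.
$$
Consequently $\mathbb E\min(\Lambda,1)\ge1/11$.

For $i\ge k$, let $\chi_i$ indicate that $\lambda_k+\dots+\lambda_{i-1}\le1$, and put $\varepsilon_i=\mathbb E[\chi_i\lambda_i]$. Since $\lambda_i\le1$,
$$
\sum_{i\ge k}\chi_i\lambda_i\le2,\qquad
\sum_{i=k}^{k+N-1}\varepsilon_i\ge\mathbb E\min(\Lambda,1)\ge\frac1{11}. \tag{8}
$$

Now fix $t>k$ and consider the martingale (3). Use (1), the inequality $|u_j-r_i|^2\ge\frac12|u_j|^2-|r_i|^2$, and (4) to obtain
$$
M_t(x)\ge\sum_{i=k}^{t-1}\mathbb E\big[\chi_i|r_{i+1}-r_i|^2\big]
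\ge\frac14\sum_{i=k}^{t-1}\varepsilon_i\|B^{t-1-i}x\|^2-\frac12\sum_{i=k}^{t-1}\mathbb E\big[\chi_i\lambda_i|r_i|^2\big].
$$
The factor $\chi_i\lambda_i$ is determined by $A_0,\dots,A_i$, and $|r_i|^2\le\mathbb E_i|r_t|^2$. By (8), the subtracted term is at most $\mathbb E|r_t|^2=M_t(x)$. Therefore
$$
M_k(x)\ge M_t(x)\ge\frac18\sum_{i=k}^{t-1}\varepsilon_i\|B^{t-1-i}x\|^2 .
$$
Sum over $t=k+1,\dots,k+2N$. Every product $\varepsilon_i\|B^dx\|^2$ with $k\le i<k+N$ and $0\le d<N$ occurs, so $2NM_k(x)\ge NL_N(x)/88$. Since $NL_N\ge kL_k$,
$$
M_k(x)\ge\frac k{176N}L_k(x)\ge\frac{\beta}{176\cdot801K^3}\,L_k(x).\qquad∎
$$

**Remark 2.** The factor $\beta$ may be replaced by $1/J$, where $J=\sum_{t\ge0}(g_t-1/n)\ge1/2$ is the quadratic cost of linear consensus [6]. Indeed, $N=\lceil KJk\rceil$ also satisfies the conclusion of Lemma 5.

Some dependence on the weights is unavoidable. Take four pairs of nodes, with values $\pm1$ in each pair. Give weight $(1-\eta)/2$ to each node of one's own pair and $\eta/6$ to each other node. For fixed $k$, as $\eta\to0$, we have $M_k\to2^{-k}$ and $L_k\to1/k$.

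## VII. ERROR BOUNDS FOR ARBITRARY WEIGHTS

For column stochastic $B$, the linear benchmark is ratio consensus. Let $x=y[0]-q\mathbf 1$, $x[t]=B^tx$ and $u[t]=B^t\mathbf 1$. The error of ratio consensus at node $j$ is $x_j[t]/u_j[t]$. Its mass-weighted squared error is $n^{-1}\sum_jx_j[t]^2/u_j[t]$, which equals $\|B^tx\|^2$ in the doubly stochastic case.

### A. Failure of the Comparison

Since $M_k(x)\le\|x\|^2$, the error $M_k(x)$ never exceeds $k$ times the running mean of these squared errors. This order can be attained.

**Example 2.** Take $N$ core nodes, two hubs, and $N$ leaves for each hub, and put $\eta=n^{-3}$. A leaf transmits to its hub with probability $1-\eta$, and otherwise to itself. Every other node transmits to a uniformly chosen core node with probability $1-\eta$, and otherwise to a uniformly chosen node of the network. The leaves of one hub have value $+1$, the other leaves have value $-1$, and the remaining nodes have value $0$.

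The two hubs have equal columns in $B$, so their contributions cancel. Hence $\sum_j|x_j[t]|=2N\eta^{t-1}$ for $t\ge1$. Since $|x_j[t]|\le u_j[t]$, the running mean for ratio consensus is at most $2/k$.

In mass summation, with probability $1-o(1)$ no choice of probability $\eta$ is made in the first $N$ steps. The leaves then form two masses, which meet by step $k=\lfloor N/4\rfloor$ with probability at most $1/4$. Until they meet, both ratios have absolute value at least $N/(2N+2)$. Thus $M_k(x)\ge1/8-o(1)$. $\square$

### B. Accuracy of the State Variables

Choose $R>0$, $\tau\ge1$ and $\zeta$ such that
$$
|x_j[t]|\le Re^{-t/\tau}u_j[t]\quad\text{and}\quad u_j[t]\le\zeta\qquad\text{for all } j,t .
$$
Such constants exist because $B$ is primitive. If $B$ is doubly stochastic, one may take $\zeta=1$.

**Proposition 3.** *Let $B$ be any matrix as in Section III, let $R,\tau,\zeta$ be as above, and let $k\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every nonzero mass $(y,z)$ that occurs up to step $k$ satisfies*
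$$
\Big|\frac yz-q\Big|\le R\sqrt{\frac{20\,\zeta\tau\log\big(3n^2(k+1)/\delta\big)}z}.
$$
*On the same event, the bound holds for every state $(y_j^s,z_j^s)$ up to step $k$, with or without max-voting.*

*Proof.* For $f\in\mathbb R^n$ write $f(A)=\sum_{j\in A}f_j$. Functions of vectors and inequalities between vectors are understood entrywise. By independence,
$$
\mathbb E\exp f(F^{-1}(A))=\prod_j\big(1+p_j(A)(e^{f_j}-1)\big)\le\exp\big((B(e^f-\mathbf 1))(A)\big).
$$
Let $0<\varepsilon\le R$, and put
$$
\theta=\pm\frac{\varepsilon}{10R^2\zeta\tau},\qquad \nu=5\theta^2R^2\zeta\tau,\qquad f^{(t)}=\theta x[t]-\nu e^{-2t/\tau}u[t].
$$
Since $\nu\le|\theta|R$, we have $|f^{(t)}|\le2|\theta|Re^{-t/\tau}u[t]\le\mathbf 1$. Using $e^s-1\le s+s^2$ for $|s|\le1$, we obtain
$$
e^{f^{(t)}}-\mathbf 1\le f^{(t)}+\frac{4\nu}{5\tau}e^{-2t/\tau}u[t]\le\theta x[t]-\nu e^{-2(t+1)/\tau}u[t].
$$
The last step uses $1-e^{-2/\tau}\ge4/(5\tau)$. Hence $B(e^{f^{(t)}}-\mathbf 1)\le f^{(t+1)}$. Taking expectations successively over $F_0,\dots,F_{t-1}$ gives
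$$
\mathbb E\exp\big(\theta(y_l[t]-qz_l[t])-\nu z_l[t]\big)\le\exp f_l^{(t)}\le e^{1/10}.
$$
Now $|\theta|\varepsilon-\nu=\varepsilon^2/(20R^2\zeta\tau)$. Markov's inequality, for both signs of $\theta$, yields for each $z\ge1$
$$
\mathbb P\Big(z_l[t]=z,\ \Big|\frac{y_l[t]}z-q\Big|\ge\varepsilon\Big)\le3\exp\Big(-\frac{z\varepsilon^2}{20R^2\zeta\tau}\Big).
$$
For $\varepsilon>R$ this event is empty, because $\|x\|_\infty\le R$. A union bound over $l$, $t\le k$ and $z\le n$ proves the first claim. Every state is a copy of one of these masses, which proves the second. ∎

**Remark 3.** The max-voting rule suggested in [1] selects a largest mass. Suppose $B$ is transitive. Proposition 1 with $x'_j=e_j$ gives $\rho_k\le10^5G_k/k$. By Markov's inequality for the number of masses, a largest mass at step $k$ has $z\ge\delta k/(10^5G_k)$ with probability at least $1-\delta$. So with probability at least $1-2\delta$, its error is
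$$
O\Big(R\sqrt{\tau G_k\log(nk/\delta)/(\delta k)}\Big).
$$
We do not claim that this bound is sharp. The two-sided result concerns $M_k$, and hence the voting rule of Remark 1.

## VIII. COMPARISONS

Let $B$ be doubly stochastic, with second largest singular value $\sigma$, and put $\gamma=1-\sigma^2$. By Lemma 4, summation is complete at step $k$ with probability at most $(k+1)/n$. For transitive $B$ and $x$ of mean zero, however, Proposition 1 gives
$$
M_k(x)\le\frac{10^5}{\gamma k}\|x\|^2 .
$$
Relative root mean square error $\varepsilon$ is therefore reached in $O(1/(\gamma\varepsilon^2))$ steps, with no further dependence on $n$.

Without transitivity, $\Theta_k\le G_k^+\le k/n+1/\gamma$. The logarithmic factor in Proposition 1 is thus bounded for $k\le n$ on any family of networks with $\gamma$ bounded below.

Suppose next that $B$ is transitive and normal, as on rings and tori with translation-invariant weights. Let $\mu_i$ be its eigenvalues, and let $c_i$ be the coefficients of $x$ in an eigenbasis that is orthonormal for $\|\cdot\|$. Summing geometric series in Proposition 2 gives
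$$
M_k(x)\asymp\sum_i\frac{|c_i|^2}{1+k(1-|\mu_i|^2)} \tag{9}
$$
in its range of $k$, with constants depending only on $\beta$. The squared error of linear consensus is $\sum_i|c_i|^2|\mu_i|^{2k}$. Each mode therefore starts to decay at the same time scale in both protocols. It then decays geometrically under linear consensus, and like $1/k$ under mass summation.

The table evaluates Proposition 2 for the directed ring with weights $1/2$, one of the topologies simulated in [1]. Here $n$ is even and $1\le k<n/2$.

| Initial values $\pm1$ | Order of $M_k$ |
|---|---|
| Opposite signs on two half rings | $1$ |
| Independent random signs (averaged over the signs) | $k^{-1/2}$ |
| Alternating signs | $k^{-1}$ |

The sizes of the masses have the same distribution in all three cases. Estimates of the number of masses account only for the middle row.

## IX. CONCLUDING REMARKS

We have compared the transient error of randomized mass summation with the time-averaged error of the corresponding linear iteration. For transitive weights the two agree up to constants depending only on the smallest positive weight, as long as two random units have merged with probability at most one half. The worst-case loss is of order $\log k$ for doubly stochastic weights, with the linear errors in the maximum norm, and of order $k$ for arbitrary weights. Our numerical constants are large, and we have not optimized them.

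It remains open whether the largest mass obeys a similar two-sided law. The early accuracy of the two deterministic algorithms of [1] is also open, since our proofs rely on independent random transmissions.
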